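# The Second Simplest Semidefinite Programs Cannot Represent a Tetrahedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what can be expressed by the problem

$$\min\{\mathrm{tr}(CX) : A(X)=B,\ X \text{ positive semidefinite}\}$$

when the linear operator $A$ has few terms. Vanderbei and Yang solved it explicitly for $A(X)=MXM^T$, under feasibility and rank assumptions, and identified the next case as

$$A(X)=MXN^T+NXM^T .$$

We ask which sets are exact affine images of the feasible set, allowing real matrices of any size. For these second simplest operators, we show that the image can be any convex polygon but is never a tetrahedron. For $A(X)=MXM^T+NXN^T$ it can be a tetrahedron but is never a simplex with five vertices. With three terms $\pm MXM^T$, every bounded spectrahedron occurs.

**Key words:** semidefinite programming, extended formulations, Lyapunov equations, matrix pencils.

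**AMS 2020 Subject Classification:** Primary 90C22, Secondary 15A22, 52B12

## 1 Introduction.

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $\mathrm{tr}(CX)$, and write $X\succeq0$ when $X$ is positive semidefinite. Given a linear operator $A:\mathcal S^n\to\mathcal S^m$, consider the problem

$$\begin{array}{rc}\text{minimize}&\mathrm{tr}(CX)\\ \text{subject to}&A(X)=B\\ &X\succeq0\end{array}\tag{1.1}$$

and its dual

$$\begin{array}{rc}\text{maximize}&\mathrm{tr}(BY)\\ \text{subject to}&A^T(Y)+Z=C\\ &Z\succeq0.\end{array}\tag{1.2}$$

The feasible set $\mathcal F(A,B)$ of (1.1) is called a *spectrahedron*. We say that $A$ *represents* a set $K\subseteq\mathbb R^d$ if

$$K=\pi(\mathcal F(A,B))$$

for some $B$ and some affine map $\pi$. Every linear objective can then be minimized over $K$ by changing only $C$. Our test sets are the simplices with $k$ vertices,

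$$\Delta_k=\{x\in\mathbb R^k: x\ge0,\ x_1+\dots+x_k=1\}.$$

We prove the following table. The matrices are real, and their sizes and ranks are unrestricted.

| Form of $A(X)$ | Largest $k$ such that some operator of this form represents $\Delta_k$ |
|---|---|
| $MXM^T$ | 1 |
| $FX+XF^T$, with $F$ diagonalizable over $\mathbb C$ | 2 |
| $MXN^T+NXM^T$ | 3 |
| $MXM^T+NXN^T$ | 4 |
| $\pm M_1XM_1^T\pm M_2XM_2^T\pm M_3XM_3^T$, for any fixed signs | no limit |

These statements concern exact images of the primal feasible set. We make no claim about approximate representations, images of the dual feasible set, or running times.

The explicit solution for the first form is due to Vanderbei and Yang [14], and Wolkowicz [15] extended it to interval constraints. Representations by general spectrahedra are known as lifts (see [9] and the survey [7]). Earlier theorems that exclude lifts of every size restrict the cone [6, 1], or concern sets with no semidefinite lift at all [11]. They cannot apply to a polytope, which always has a linear programming lift. Here it is the operator that is restricted, and we know of no earlier obstruction for the second, third or fourth form.

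## 2 Linear Operators with Few Terms.

The two simplest types of operator in [14] are

$$A(X)=MXM^T,\tag{2.1}$$

$$A(X)=MXN^T+NXM^T.\tag{2.2}$$

Substituting $(M\pm N)/\sqrt2$ for $M$ and $N$ shows that the operators (2.2) are exactly the differences of two operators (2.1). Up to an overall sign, the only other combination of two such terms is

$$A(X)=MXM^T+NXN^T.\tag{2.3}$$

Two constructions preserve each type. First, let $Q$ have orthonormal columns and put $A_Q(X)=A(QXQ^T)$. The feasible matrices whose range lies in that of $Q$ form the set $Q\,\mathcal F(A_Q,B)\,Q^T$. Second, taking block diagonal $M$, $N$ and $B$, and reading off the diagonal blocks of $X$, represents the product of two represented sets. It therefore also represents their Minkowski sum.

By [14, Theorem 1], every operator is a sum of operators (2.2). If we may enlarge the matrices, very few summands are needed.

**Theorem 1** *Every spectrahedron is represented by a sum of two operators of type (2.2). For any signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$, every bounded spectrahedron is represented by an operator $\sum_{s=1}^3\varepsilon_sM_sXM_s^T$.*

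**Proof.** Consider a system of matrix equations in several positive semidefinite variables. Suppose that each term has a label $s$ and has the form $\varepsilon_sPVP^T$, where $V$ is a variable. Suppose also that no label occurs twice in one equation or twice on one variable.

Let $M_s$ have a block row for each equation and a block column for each variable, and let it contain the coefficients $P$ of the terms labelled $s$. It has at most one nonzero block in each block row and column. Hence the diagonal blocks of $A(X)=\sum_s\varepsilon_sM_sXM_s^T$ are the left sides of the equations, evaluated at the diagonal blocks of $X$. Moreover, $A(X)$ is block diagonal whenever $X$ is. So $A$ represents the solution set of the system.

We now put the constraints $\mathrm{tr}(A_iX)=b_i$, $X\succeq0$ into this form. The labels $1,2,3,4$ have signs $+,+,-,-$ and are shown in brackets. Make copies of $X$ by the equations

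$$X_l^{[1]}-X_{l+1}^{[3]}=0 .$$

For each $i$, write $A_i=\sum_{l=1}^np_lp_l^T-\sum_{l=1}^nq_lq_l^T$ and introduce nonnegative scalars satisfying

$$y_{l-1}^{[1]}+(p_l^TXp_l)^{[2]}-y_l^{[3]}=0,\qquad t_{l-1}^{[1]}+(q_l^TXq_l)^{[2]}-t_l^{[3]}=0 .$$

Here $y_0$ and $t_0$ are omitted, and each occurrence of $X$ is a different copy. Adding the equation $y_n^{[1]}-t_n^{[4]}=b_i$ proves the first assertion.

If the spectrahedron is bounded, so are all these variables. For large $\kappa$, the last equation may then be replaced by

$$y_n^{[1]}+w^{[2]}=\kappa+b_i,\qquad t_n^{[2]}+w^{[1]}=\kappa,$$

with a new scalar $w\ge0$. This gives the signs $+,+,-$.

Every term labelled 3 is $-V$ for some variable $V$. Replace it by $\bar V^{[3]}-\kappa I$, where $\bar V\succeq0$ is new, and add the equation $V^{[3]}+\bar V^{[1]}=\kappa I$. This gives the signs $+,+,+$. Negating $A$ and $B$ gives the remaining cases. $\square$

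## 3 Duality.

A *$k$-certificate* for $A$ consists of matrices $X_1,\dots,X_k\succeq0$ and $B,Y\in\mathcal S^m$ such that $G=A^T(Y)$ is positive semidefinite and

$$A(X_j)=B\ \text{ for all } j,\qquad X_iGX_j=0\ \text{ for } i\ne j,\qquad \mathrm{tr}(BY)=1.\tag{3.1}$$

The next theorem adapts the usual passage from a lift to a factorization [9].

**Theorem 2** *If $A$ represents $\Delta_k$ and $k\ge2$, then some $A_Q$ has a $k$-certificate.*

**Proof.** Choose feasible matrices $X_j$ that map to the vertices $e_j$, and let the columns of $Q$ be an orthonormal basis of the range of $\sum_jX_j$. After passing to $A_Q$, the image is still $\Delta_k$ and the average of the $X_j$ is positive definite.

The coordinate $\pi_l$ has minimum zero on the feasible set. Since the primal is strictly feasible, the dual optimum is attained and there is no gap [13]. The optimal dual slack $Z_l\succeq0$ therefore satisfies

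$$\pi_l(X)=\mathrm{tr}(Z_lX)\quad\text{whenever } A(X)=B .$$

For $l\ne j$ we get $\mathrm{tr}(Z_lX_j)=0$, and hence $Z_lX_j=X_jZ_l=0$. Thus $G=\sum_lZ_l$ satisfies $X_iGX_j=0$ for $i\neq j$.

Finally, $\mathrm{tr}(GX)=1$ on the feasible set, which contains a positive definite matrix. So $G$ is orthogonal to the kernel of $A$. Consequently $G=A^T(Y)$ for some $Y$, and $\mathrm{tr}(BY)=\mathrm{tr}(GX_1)=1$. $\square$

For type (2.1), a 2-certificate would give $BYB=MX_1GX_2M^T=0$. Then $BY$ would be a nilpotent matrix of trace one. This proves the first line of the table. Here and below it suffices to exclude a single $k$, since $\Delta_k$ is an affine image of $\Delta_{k+1}$.

## 4 The Semidefinite Program for Two-Term Operators.

We shall use a $k$-certificate to convert configurations of $k$ subspaces into pairs of matrices without losing parameters. Five subspaces have too many parameters for this to be possible. Such counts are classical in the representation theory of quivers [10], and equations (4.4) below are the moment map equations of a star-shaped quiver [4]. No results from that theory are needed except Kronecker's theorem.

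That theorem [8, Chapter XII] concerns pairs $(P_1,P_2)$ of real or complex matrices under the transformations $(P_1,P_2)\mapsto(EP_1H,EP_2H)$, with $E$ and $H$ invertible over the same field. Every pair is equivalent to a direct sum of:

- blocks $L_e=([\,I\ \ 0\,],[\,0\ \ I\,])$ of size $e\times(e+1)$, with $e\ge0$;
- transposes of such blocks;
- a square pair with $\det(\lambda P_1+\mu P_2)\not\equiv0$.

Over $\mathbb C$, the square pair splits into blocks $(I,\theta I+J)$ and $(J,I)$, where $J$ is a nilpotent Jordan block. The corresponding points $(-\theta:1)$ and $(1:0)$ are the *eigenvalues* of the pair. They are exactly the points $(\lambda:\mu)$ at which $\lambda P_1+\mu P_2$ has less than its maximal rank.

**Lemma 1** *Let $u\mapsto P(u)=(P_1(u),P_2(u))$ be a linear map from a finite-dimensional complex space $\mathcal U$ to pairs of $a\times b$ matrices. Let $\mathcal T(u)$ be the subspace of those $u'\in\mathcal U$ for which there are matrices $\Phi,\Psi$ with*

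$$P_s(u')=\Phi P_s(u)+P_s(u)\Psi,\qquad s=1,2.\tag{4.1}$$

*Then $\operatorname{codim}\mathcal T(u)\le a$ for some $u$. If the eigenvalues of all the $P(u)$ lie in one finite set, then $\mathcal T(u)=\mathcal U$ for some $u$.*

**Proof.** The canonical forms of size $a\times b$ fall into finitely many families $\Gamma(\theta)$, with parameters $\theta\in\mathbb C^d$ and $d\le a$. Under the additional hypothesis only finitely many canonical forms occur, so we may take $d=0$.

The projections of the finitely many varieties

$$\{(u,E,H,\theta): P(u)=E\,\Gamma(\theta)H,\ \ E,H\text{ invertible}\}$$

cover $\mathcal U$. Hence some irreducible component of one of them has dense image. A dominant map of complex varieties is a submersion at a general point. So on some open subset of $\mathcal U$ there are holomorphic functions with

$$P(u)=E(u)\,\Gamma(\theta(u))\,H(u).$$

Differentiating in a direction $u'$ with $d\theta(u')=0$ gives (4.1), with $\Phi=dE(u')E^{-1}$ and $\Psi=H^{-1}dH(u')$. These directions form a subspace of codimension at most $d$. $\square$

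The next lemma accounts for the difference between (2.2) and (2.3).

**Lemma 2** *If an operator of type (2.2) has a $k$-certificate, then so does one for which $\lambda M+\mu N$ has full column rank at all but finitely many complex points $(\lambda:\mu)$.*

**Proof.** Real equivalence of pairs carries certificates to certificates. So we may assume that $(M,N)$ is the direct sum of a pair $(M',N')$ with the required property and some blocks $L_e$.

On a block $L_e$, the vector $x=(1,i\omega,\dots,(i\omega)^e)^T$ with real $\omega$ satisfies $Nx=i\omega Mx$. Hence

$$Mxx^*N^T+Nxx^*M^T=0 .$$

Sum the matrices $xx^*$ over $e+1$ distinct values of $\omega$ and take the real part. The result is positive definite on that block. Doing this for every block $L_e$ gives a matrix $0\oplus W$ in the kernel of $A$, with $W$ positive definite.

Since $G=A^T(Y)\succeq0$ is orthogonal to this matrix, $G=G'\oplus0$. It follows that the leading blocks $X_j',B',Y'$ form a certificate for the operator $A'$ defined by $(M',N')$. Indeed, $A'(X_j')=B'$ and $A'^T(Y')=G'$. Also $X_i'G'X_j'$ is the leading block of $X_iGX_j$, and $\mathrm{tr}(B'Y')=\mathrm{tr}(G'X_1')=\mathrm{tr}(GX_1)=1$. $\square$

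We now carry out the count in the following setting.

**Assumptions.**

1. The operator $A$ is of type (2.2) or (2.3).
2. It has a $k$-certificate.

In either case we can write

$$A(X)=M_1XN_1^T+M_2XN_2^T,\qquad G=N_1^TYM_1+N_2^TYM_2,$$

with $(M_1,M_2)=(M,N)$. Put $R_j=X_j^{1/2}$. Since $R_j$ and $X_j$ have the same range, $R_iGR_j=0$ for $i\ne j$.

Fix $p\ge1$. Let $\mathcal U$ be the space of tuples $u=(U_1,\dots,U_k)$ of complex $2p\times p$ matrices. Its dual is the space of tuples $v=(V_1,\dots,V_k)$ of $p\times2p$ matrices, under the pairing $\sum_j\mathrm{tr}(U_jV_j)$. For $s=1,2$, define

$$P_s(u)=\begin{bmatrix}M_sR_1\otimes U_1&\cdots&M_sR_k\otimes U_k\end{bmatrix},\qquad W_s(v)=\begin{bmatrix}R_1N_s^TY\otimes V_1\\ \vdots\\ R_kN_s^TY\otimes V_k\end{bmatrix}.$$

Multiplying in the two possible orders and using (3.1), we find

$$\sum_sP_s(u)W_s(v)=\sum_jA(X_j)Y\otimes U_jV_j=BY\otimes\sum_jU_jV_j,\tag{4.2}$$

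$$\sum_sW_s(v)P_s(u)=\big[R_iGR_j\otimes V_iU_j\big]_{i,j}=\bigoplus_jR_jGR_j\otimes V_jU_j.\tag{4.3}$$

Given $u$, both expressions vanish if $v$ solves

$$\sum_jU_jV_j=0,\qquad V_1U_1=\dots=V_kU_k=0.\tag{4.4}$$

This linear system has $2kp^2$ unknowns and $4p^2+kp^2$ equations. At least one equation is redundant, because $\mathrm{tr}\sum_jU_jV_j=\sum_j\mathrm{tr}(V_jU_j)$. So the solution space has dimension at least $(k-4)p^2+1$.

Let $v$ be a solution and let $u'\in\mathcal T(u)$. Applying (4.2) to $u'$, and then using $\mathrm{tr}(BY)=1$ and (4.1), we get

$$\begin{aligned}\sum_j\mathrm{tr}(U_j'V_j)&=\mathrm{tr}\sum_sP_s(u')W_s(v)\\&=\mathrm{tr}\Big(\Phi\sum_sP_s(u)W_s(v)\Big)+\mathrm{tr}\Big(\Psi\sum_sW_s(v)P_s(u)\Big)=0.\end{aligned}$$

Thus every solution of (4.4) annihilates $\mathcal T(u)$, and

$$\operatorname{codim}\mathcal T(u)\ge(k-4)p^2+1\qquad\text{for every } u.\tag{4.5}$$

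The matrices $P_s(u)$ have $2pm$ rows, so Lemma 1 gives

$$(k-4)p^2+1\le2pm .$$

Taking $p=2m$ shows that $k\le4$.

For type (2.2) we can go further. By Lemma 2, we may assume that $\lambda M+\mu N$ is injective outside a finite set $\Sigma$ of points $(\lambda:\mu)$. We have

$$\lambda P_1(u)+\mu P_2(u)=\big((\lambda M+\mu N)\otimes I\big)\begin{bmatrix}R_1\otimes U_1&\cdots&R_k\otimes U_k\end{bmatrix}.$$

Outside $\Sigma$ the rank of this product equals that of its second factor, and so is maximal. Hence the eigenvalues of every $P(u)$ lie in $\Sigma$. Lemma 1 and (4.5) now give $(k-4)p^2+1\le0$, so $k\le3$.

Together with Theorem 2, this establishes our main result.

**Theorem 3** *No operator of type (2.2), of any size, represents the tetrahedron $\Delta_4$. No operator of type (2.3), of any size, represents $\Delta_5$.*

The second assertion is sharp, as the dense coding construction of Bennett and Wiesner [2] shows. Take $M=[\,I_2\ \ 0\,]$, $N=[\,0\ \ I_2\,]$ and $B=I_2/2$. Let $x_1,\dots,x_4$ be the orthonormal basis

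$$(1,0,0,\pm1)^T/\sqrt2,\qquad(0,1,\pm1,0)^T/\sqrt2 .$$

Each $x_jx_j^T$ is feasible, and every feasible matrix has trace one. So $\pi_j(X)=x_j^TXx_j$ maps the feasible set onto $\Delta_4$.

Theorem 3 also limits optimal value functions, even locally.

**Corollary 1** *Fix $A$ and $B$, and let $C=C_0+\sum_{j=1}^kc_jC_j$. Suppose that, for all $c$ near $0$, the minimum in (1.1) is attained and equals $\min_jc_j$. Then $k\le3$ if $A$ is of type (2.2), and $k\le4$ if $A$ is of type (2.3).*

**Proof.** Put $\pi_j(X)=\mathrm{tr}(C_jX)$ and $\pi=(\pi_1,\dots,\pi_k)$. For small $\delta>0$, let $X_j$ be optimal at $c=-\delta e_j$. The affine function $\pi_0(X_j)+c^T\pi(X_j)$ is at least $c_j$ near that point and equals $c_j$ there. Hence $\pi_0(X_j)=0$ and $\pi(X_j)=e_j$.

Let $\bar X$ be the average of the $X_j$, and let $X$ be feasible with range in that of $\bar X$. Then $\bar X+\eta(\bar X-X)$ is feasible for small $\eta>0$. Since $\pi_0\ge0$ on the feasible set and $\pi_0(\bar X)=0$, we get $\pi_0(X)=0$. Therefore $c^T\pi(X)\ge\min_jc_j$ for all small $c$, which means that $\pi(X)\in\Delta_k$. So some $A_Q$ represents $\Delta_k$, and Theorem 3 applies. $\square$

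Attainment is automatic if the primal is feasible and the dual is strictly feasible at $c=0$, as assumed in [14]. By restricting to diagonal matrices, we see that the smallest eigenvalue of a symmetric $4\times4$ matrix cannot be expressed in this way with an operator (2.2). That of a $5\times5$ matrix cannot be so expressed with either type.

## 5 The Semidefinite Program for Lyapunov Operators.

It remains to show that type (2.2) can represent a triangle. We shall do so with a Lyapunov operator

$$A(X)=FX+XF^T.\tag{5.1}$$

The first result explains why the example needs Jordan blocks. Recall that a *zonotope* is a Minkowski sum of segments.

**Theorem 4** *A polytope is represented by an operator (5.1) with $F$ diagonalizable over $\mathbb C$ if and only if it is a zonotope.*

**Proof.** The choice $F=\mathrm{diag}(1,-1)$, $B=2F$ gives a segment. Direct sums then give all zonotopes.

Conversely, let $K=\pi(\mathcal F(A,B))$ be a polytope. Let $\Pi_\lambda$ be the spectral projectors of $F$, with $\Pi_\lambda=0$ if $\lambda$ is not an eigenvalue. A difference $D$ of feasible matrices satisfies $FD=-DF^T$. Hence $D=\sum_\lambda D^\lambda$, where

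$$D^\lambda=\Pi_\lambda D=D\Pi_{-\lambda}^T,\qquad FD^\lambda=\lambda D^\lambda,\qquad D^\lambda F^T=-\lambda D^\lambda .$$

For two such differences $D,E$ and any $Y$, it follows that $E^\lambda A^T(Y)D^\lambda=0$.

Let $C(c)\in\mathcal S^n$ be the linear part of $c^T\pi$. Suppose that $D=X-X'$, where $X$ and $X'$ are feasible and map to the ends of an edge of $K$. Let $c$ attain its minimum over $K$ along that edge. Apply strong duality to $A_Q$, where $Q$ spans the range of a feasible matrix of maximal rank. This gives $Z=C(c)-A^T(Y)$ with $Q^TZX=Q^TZX'=0$. So $EZD=DZE=0$ for every difference $E$ of feasible matrices, and consequently

$$E^\lambda C(c)D^\lambda=D^\lambda C(c)E^\lambda=0.\tag{5.2}$$

By linearity, (5.2) holds for every $c$ orthogonal to the edge.

Now take a two-dimensional face of $K$, and lift its vertices, in cyclic order, to feasible matrices $X_i$. Choose $c_0,c_1$ giving coordinates on its plane, with $c_1$ orthogonal to none of its edges. Each edge is orthogonal to $c_0-\sigma c_1$ for exactly one slope $\sigma$. Let $D_\sigma$ be the sum of $X_{i+1}-X_i$ over the edges of slope $\sigma$, so that $\sum_\sigma D_\sigma=0$.

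For $\sigma\ne\tau$, (5.2) shows that $D_\sigma^\lambda C(c)D_\tau^\lambda$ vanishes at both $c=c_0-\sigma c_1$ and $c=c_0-\tau c_1$. It therefore vanishes at $c=c_1$. Summing over $\tau\ne\sigma$ gives $D_\sigma^\lambda C(c_1)D_\sigma^\lambda=0$. Thus $C(c_1)D_\sigma^\lambda$ is nilpotent, and summing its traces over $\lambda$ gives $\mathrm{tr}(C(c_1)D_\sigma)=0$.

So the directed edges of each slope cancel, and the face is centrally symmetric. A polytope whose two-dimensional faces are all centrally symmetric is a zonotope [12, Section 3.5]. $\square$

We build the triangle from polynomials in noncommuting variables. Let $\mathcal R=\mathbb R\langle z_1,z_2\rangle$ be the free algebra and put $z_3=-z_1-z_2$. Given $r\geq1$ and a triple $\alpha$, write

$$\Lambda(\alpha)=\mathrm{diag}(\alpha_1I_r,\alpha_2I_r,\alpha_3I_r),\qquad\Lambda=\Lambda(z).$$

**Lemma 3** *For some $r$, there is a matrix $h$ over $\mathcal R$ such that $g=I+\Lambda+\Lambda h\Lambda$ is invertible over $\mathcal R$.*

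**Proof.** Let $\mathcal J$ be the two-sided ideal generated by $z_1^2,z_2^2,z_3^2$. Modulo $\mathcal J$ we have $z_1z_2+z_2z_1=0$, and all words of length three vanish. Hence

$$(1+z_1)(1+z_2)(1+z_3)\cdot(1+z_3)(1+z_2)(1+z_1)\equiv(1+z_1z_2)(1+z_2z_1)\equiv1 .$$

Put $d=\mathrm{diag}(z_1,z_2,z_3,z_3,z_2,z_1)$. Over $\mathcal R/\mathcal J$, the diagonal entries of $I+d$ are units with product one. So $I+d$ is a product of matrices $\mathrm{diag}(1,\dots,b,b^{-1},\dots,1)$. By Whitehead's lemma [5], each of these is a product of elementary matrices, meaning identity matrices with one off-diagonal entry changed.

Elementary matrices lift to elementary matrices over $\mathcal R$. We thus obtain an invertible matrix over $\mathcal R$ congruent to $I+d$. It can be written

$$I+d+pf^2q,$$

where $p,q$ are matrices over $\mathcal R$ and $f$ is diagonal with entries among the $z_j$. By adding zero columns to $p$ and zero rows to $q$, we arrange that each $z_j$ occurs equally often in $f$. The product

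$$\begin{bmatrix}I&0\\-q(I-d)&I\end{bmatrix}\begin{bmatrix}I+d&-pf^2\\q&I\end{bmatrix}=\begin{bmatrix}I+d&-pf^2\\qd^2&I+q(I-d)pf^2\end{bmatrix}$$

is invertible, since the second factor has Schur complement $I+d+pf^2q$. A permutation turns $d\oplus f$ into $\Lambda$. It turns this product into

$$I+\rho\Lambda+h\Lambda^2,\tag{5.3}$$

where $\rho=\rho_1\oplus\rho_2\oplus\rho_3$ is real and each $r\times r$ block $\rho_j$ has trace 2.

If $\nu=\nu_1\oplus\nu_2\oplus\nu_3$ is real and nilpotent, then $I+\nu\Lambda$ is invertible. Multiplying (5.3) by it on the left preserves the form and replaces $\rho$ by $\rho+\nu$. Every traceless matrix is a sum of nilpotent ones, so we can reach $\rho=(2/r)I$. The substitution $z_j\mapsto(r/2)z_j$ then gives $\rho=I$. Now $I+(I+h\Lambda)\Lambda$ is invertible, and hence so is $I+\Lambda(I+h\Lambda)$. $\square$

Next we convert $g$ into a Sylvester equation. The device of deleting the last letter of a word is borrowed from the realization theory of noncommutative series [3].

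**Lemma 4** *With $r$ as in Lemma 3, there are finite-dimensional real spaces $V,W$, nilpotent operators $S_V,S_W$ on them, and linear maps*

$$J:\mathbb R^{3r}\to V,\quad J':\mathbb R^{3r}\to W,\quad H:W\to\mathbb R^{3r},\quad H':V\to\mathbb R^{3r}$$

*such that $HJ'=H'J=I$ and:*

1. *$\mathrm{tr}(HDJ)=0$ for every linear $D:V\to W$ with $S_WD=DS_V$;*
2. *this equation has solutions $D_\alpha$, linear in $\alpha\in\mathbb R^3$ with $\sum_j\alpha_j=0$, for which $D_\alpha J=J'\Lambda(\alpha)$ and $HD_\alpha=\Lambda(\alpha)H'$.*

**Proof.** Consider the spaces of polynomial column vectors

$$\mathcal V=\Lambda\mathcal R^{3r},\qquad\mathcal W=\mathbb R^{3r}\oplus\mathcal V .$$

Write $w(0)$ for the constant term of $w$, and note that $(g^{-1}w)(0)=w(0)$. We use two degrees,

$$\deg_1w=\deg w,\qquad\deg_2w=\deg(g^{-1}w),$$

with $\deg0=-\infty$. Both are at least one on nonzero elements of $\mathcal V$.

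Define a linear map on $\mathcal R$ by $\partial_\alpha1=0$ and $\partial_\alpha(az_j)=\alpha_ja$ for $a\in\mathcal R$, and apply it entrywise to vectors. The definition is consistent because $\sum_j\alpha_j=0$. If $v(0)=0$, then $\partial_\alpha(av)=a\,\partial_\alpha v$ for every matrix $a$ over $\mathcal R$. It follows that

$$\partial_\alpha(\Lambda u)=\Lambda(\alpha)u(0)+\Lambda\,\partial_\alpha u,\tag{5.4}$$

and that $\partial_\alpha$ maps $\mathcal V$ to $\mathcal W$ and strictly lowers both degrees.

Let $\ell$ bound the degrees of $g$ and $g^{-1}$, and set

$$\begin{aligned}V^{a,b}&=\{v\in\mathcal V:\deg_1v\le a+1,\ \deg_2v\le b+1\},\\ W^{a,b}&=\{w\in\mathcal W:\deg_1w\le a,\ \deg_2w\le b\}.\end{aligned}$$

Let $V$ be the direct sum of the spaces in the following chain of inclusions and quotient maps:

$$V^{0,\ell}\to V^{1,\ell}\to\cdots\to V^{\ell,\ell}\to V^{\ell,\ell}/V^{\ell,0}\to\cdots\to V^{\ell,\ell}/V^{\ell,\ell-1}\to0 .$$

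Let $S_V$ act by the arrows, and define $W$ and $S_W$ in the same way. Since $\partial_\alpha V^{a,b}\subseteq W^{a,b}$, the map $\partial_\alpha$ induces a block diagonal $D_\alpha$ with $S_WD_\alpha=D_\alpha S_V$.

The other four maps involve only the middle summands $V^{\ell,\ell}$ and $W^{\ell,\ell}$. They are

$$Jx=(g-I)x,\qquad J'x=(I+\Lambda h)x,\qquad Hw=w(0),\qquad H'(\Lambda u)=u(0).$$

For constant $x$, both degrees of $x$ and of $gx$ are at most $\ell$, so $Jx\in V^{\ell,\ell}$. From $g-I=(I+\Lambda h)\Lambda$ we get $\partial_\alpha J=J'\Lambda(\alpha)$. Taking $\alpha=(1,1,-2)$ shows that $J'x\in W^{\ell,\ell}$. The identities $HJ'=H'J=I$ are immediate, and (5.4) gives $HD_\alpha=\Lambda(\alpha)H'$. This proves assertion 2.

Now suppose that $S_WD=DS_V$. The diagonal blocks of $D$ commute with the arrows of the two chains. Hence the middle block $D_0$ maps $V^{a,\ell}$ into $W^{a,\ell}$ and $V^{\ell,a}$ into $W^{\ell,a}$, for $0\le a\le\ell$. In other words, $D_0$ strictly lowers both degrees.

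Define maps from $W^{\ell,\ell}$ to $V^{\ell,\ell}$ by

$$\Theta_1w=w-w(0),\qquad\Theta_2w=w-g\,w(0).$$

The first deletes the constant term of $w$, and the second deletes that of $g^{-1}w$. So $\Theta_s$ does not raise $\deg_s$, and $\Theta_sD_0$ is nilpotent. Since $JH=\Theta_1-\Theta_2$ on $W^{\ell,\ell}$,

$$\mathrm{tr}(HDJ)=\mathrm{tr}(\Theta_1D_0)-\mathrm{tr}(\Theta_2D_0)=0.\qquad\square$$

We can now assemble the example. Choose bases of $V$ and $W$, and put

$$F=\begin{bmatrix}I+S_W&0\\0&-I-S_V^T\end{bmatrix},\qquad\widehat D=\begin{bmatrix}0&D\\D^T&0\end{bmatrix}.$$

On each diagonal block of $X$, the operator (5.1) is $\pm2$ times the identity plus a nilpotent operator, and so is invertible. On the upper right block it is $D\mapsto S_WD-DS_V$. Its kernel therefore consists of the matrices $\widehat D$ with $S_WD=DS_V$.

Set

$$P=\begin{bmatrix}H&J^T\end{bmatrix},\qquad P'=\begin{bmatrix}J'\\H'^T\end{bmatrix}.$$

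Lemma 4 gives $PP'=2I$ and $\widehat D_\alpha P^T=P'\Lambda(\alpha)$. Hence the symmetric matrix

$$E_\alpha=\widehat D_\alpha-\tfrac12P'\Lambda(\alpha)P'^T$$

satisfies $E_\alpha P^T=0$. Equivalently, $E_\alpha=\Pi E_\alpha\Pi$, where $\Pi$ is the orthogonal projector onto the kernel of $P$.

The conditions $\alpha_j\ge-1$, $\sum_j\alpha_j=0$ define a compact triangle. Choose $t$ so large that $t\Pi+E_\alpha\succeq0$ throughout it, and let

$$X_0=\tfrac12P'P'^T+t\Pi,\qquad B=A(X_0).$$

For $\alpha$ in the triangle, the matrix

$$X_\alpha=X_0+\widehat D_\alpha=\tfrac12P'(I+\Lambda(\alpha))P'^T+(t\Pi+E_\alpha)$$

is feasible, and $PX_\alpha P^T=2(I+\Lambda(\alpha))$.

Let $\pi_j(X)$ be the trace of the $j$th diagonal $r\times r$ block of $PXP^T$, divided by $6r$. Then $\pi_j(X_\alpha)=(1+\alpha_j)/3$, so the image of the feasible set contains $\Delta_3$. Conversely, every feasible $X$ has $\pi(X)\ge0$ and equals $X_0+\widehat D$ with $S_WD=DS_V$. By Lemma 4,

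$$\sum_j\pi_j(X)=1+\frac{\mathrm{tr}(HDJ)}{3r}=1 .$$

So the image is exactly $\Delta_3$. Taking affine images and direct sums, we arrive at the following result.

**Theorem 5** *Every Minkowski sum of finitely many triangles and segments is represented by an operator (5.1) in which $F$ has only the eigenvalues $1$ and $-1$.*

This completes the table. It also covers every convex polygon. Indeed, the directed edges of a polygon sum to zero, and this relation splits into positive relations among two or three edges. These give a Minkowski decomposition into segments and triangles. Thus the second simplest operators represent every polytope of dimension two, while in dimension three they miss the simplex. We do not know whether they represent any polytope beyond those of Theorem 5.

## References

[1] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Applied Algebra and Geometry*, 3:128–151, 2019.

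[2] C.H. Bennett and S.J. Wiesner. Communication via one- and two-particle operators on Einstein–Podolsky–Rosen states. *Physical Review Letters*, 69:2881–2884, 1992.

[3] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[4] W. Crawley-Boevey. Geometry of the moment map for representations of quivers. *Compositio Mathematica*, 126:257–293, 2001.

[5] C.W. Curtis and I. Reiner. *Methods of Representation Theory*, volume II, Section 40. Wiley, 1987.

[6] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175:109–118, 2019.

[7] H. Fawzi, J. Gouveia, P.A. Parrilo, J. Saunderson, and R.R. Thomas. Lifting for simplicity: concise descriptions of convex sets. *SIAM Review*, 64(4), 2022.

[8] F.R. Gantmacher. *The Theory of Matrices*, volume 2. Chelsea, 1959.

[9] J. Gouveia, P.A. Parrilo, and R.R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

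[10] V.G. Kac. Infinite root systems, representations of graphs and invariant theory. *Inventiones Mathematicae*, 56:57–92, 1980.

[11] C. Scheiderer. Spectrahedral shadows. *SIAM J. Applied Algebra and Geometry*, 2:26–44, 2018.

[12] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[13] L. Vandenberghe and S. Boyd. Semidefinite programming. *SIAM Review*, 38:49–95, 1996.

[14] R.J. Vanderbei and B. Yang. The simplest semidefinite programs are trivial. *Mathematics of Operations Research*, 20:590–596, 1995.

[15] H. Wolkowicz. Explicit solutions for interval semidefinite linear programs. *Linear Algebra and its Applications*, 236:95–104, 1996.
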